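# The Subgradient Method Beyond Weak Convexity: An Angle Determines the Exact Convergence Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free rates for the subgradient method usually rest on weak convexity, which excludes the concave kinks of ReLU losses. We study Lipschitz functions, bounded below, that have a convex part and a concave part up to a second-order error. Let $\theta\in(0,\pi/2)$ bound from below the angle between the subspaces containing the subgradients of the two parts.

We prove that the stochastic subgradient method, with a constant step size and bounded second moments, finds an $(\varepsilon,\varepsilon)$-Goldstein stationary point in $O(\varepsilon^{-2-\pi/\theta})$ iterations in every dimension. We also prove that no prescribed step-size schedule has a smaller dimension-free exponent on this class, even with exact subgradients.

The class contains smooth losses of two-layer ReLU networks with fixed output weights and linearly independent inputs. There $\theta=2\arctan(1/\kappa)$, where $\kappa>1$ bounds the condition number of the input matrix. For such networks with Leaky ReLU activation and squared loss, we obtain global linear convergence from every initialization, with a step size and a rate that do not depend on the width.

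**Keywords:** Non-smooth optimization, Subgradient method, Weak convexity, Step-size scheduling, Lower bounds

## 1 Introduction

We consider the minimization of a locally Lipschitz function $f:\mathbb R^d\to\mathbb R$ by the iteration

$$x_{t+1}=x_t-\eta_tv_t,\qquad g_t:=\mathbb E[v_t\mid\mathcal F_t]\in\partial f(x_t).\tag{1}$$

Here $\partial f$ is the Clarke subdifferential [2], $x_0$ is fixed, and $\mathcal F_t$ is the history before $v_t$ is drawn. The deterministic method is the case $v_t=g_t$. We use the following measure of progress.

**Definition 1** (Goldstein Stationarity [4, 5]). *A point $x$ is $(\delta,\varepsilon)$-stationary if $\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$ contains a vector of norm at most $\varepsilon$.*

On Lipschitz weakly convex functions, (1) finds an $(\varepsilon,\varepsilon)$-stationary point in $O(\varepsilon^{-4})$ iterations [3]. Arata [1] extended the deterministic analysis to functions with a *smooth surrogate*, that is, a smooth function whose gradient is aligned with every subgradient. That work suggests that many ReLU losses have such surrogates and leaves their construction open. The underlying question is what rate the unmodified method actually has once concave kinks are allowed.

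We answer this question for the following class.

**Definition 2** (Split Function). *Let $\theta\in(0,\pi/2]$ and $\rho\ge0$. A locally Lipschitz function $f$ is $(\theta,\rho)$-split if, for every $z\in\mathbb R^d$, there is a matrix $P_z$ with $P_z^2=P_z$ and $\|P_z\|\le1/\sin\theta$ such that*

$$f(y)-f(x)\le\langle P_zg_y+(I-P_z)g_x,\;y-x\rangle+\frac\rho2\|y-x\|\big(\|x-z\|+\|y-z\|\big)\tag{2}$$

*for all $x,y\in\mathbb R^d$, $g_x\in\partial f(x)$ and $g_y\in\partial f(y)$.*

The norm bound says that the range and the kernel of $P_z$ make an angle of at least $\theta$. The range carries the convex part of the subgradient, and the kernel carries the concave part. Weakly convex functions satisfy (2) with $P_z=I$, and weakly concave functions satisfy it with $P_z=0$. We allow $P_z$ to depend discontinuously on $z$, because a ReLU kink changes type when a residual changes sign.

**Table 1** Main results. Rows 2 and 3 count iterations to $(\varepsilon,\varepsilon)$-stationarity for $1$-Lipschitz $(\theta,1)$-split functions with $f(x_0)-\inf f\le1$ and $\mathbb E\|v_t\|^2\le1$. Their hidden constants depend only on $\theta$.

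| Result | Structural assumption | Step size | Conclusion |
|---|---|---|---|
| Proposition 1 | $\theta=\pi/2$, constant $P_z$ | – | dimension-free smooth surrogate |
| Corollary 1 | $\theta<\pi/2$ | constant | $O(\varepsilon^{-2-\pi/\theta})$ |
| Theorem 2 | $\theta<\pi/2$ | any prescribed schedule | $\Omega(\varepsilon^{-2-\pi/\theta})$ in the worst case |
| Theorem 3 | two-layer Leaky ReLU regression, independent inputs, fixed output weights | small constant | global linear convergence |

These results have three consequences.

(i) Beyond weak convexity, conditioning affects the exponent of the rate. The worst-case exponent $2+\pi/\theta$ takes every value in $(4,\infty)$.

(ii) A tuned constant step size is optimal among prescribed schedules, up to a constant factor. Decay, warm-up and cycles cannot improve the worst-case exponent.

(iii) For every $\theta<\pi/2$, the method has a dimension-free polynomial rate although the class admits no dimension-free smooth surrogates that certify stationarity (Corollary 2).

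To our knowledge, these are the first matching dimension-free bounds for (1) on a class that contains both the Lipschitz weakly convex functions and functions with concave kinks.

## 2 Related Work

### 2.1 Rates for the Subgradient Method

Davis and Drusvyatskiy [3] use the Moreau envelope as a Lyapunov function, and Arata [1] isolates the properties of the envelope that this argument needs.

For tame functions, asymptotic stationarity is proved in [6]. Lai and Song [7] prove that bounded iterates converge for step sizes of order $1/t$ on semialgebraic functions. The closest quantitative result is due to Chzhen and Schechtman [8]. They bound the mean squared Riemannian gradient on nearby strata by $O(T^{-2/(3R+8)})$, where the rank $R$ of the stratification can be as large as $d$. Their class and stationarity measure differ from ours, and their constants depend on the stratification. Our bounds involve neither the dimension nor the number of kinks.

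### 2.2 Modified Methods

Randomized algorithms find $(\delta,\varepsilon)$-stationary points of arbitrary Lipschitz functions with $O(\delta^{-1}\varepsilon^{-3})$ oracle calls [5, 9]. Kornowski [10] proves a matching lower bound for zero-respecting algorithms. The lower bound in Theorem 2 is larger, so it measures a limitation of the iteration (1) itself.

### 2.3 Training of Two-Layer Networks

Du et al. [11] prove linear convergence for wide ReLU networks from a random initialization. Chatterjee [12] treats independent inputs without a width requirement, for smooth activations and a specific initialization. Brutzkus et al. [13] allow any width for Leaky ReLU networks with the hinge loss on separable data. The idea that a leaky activation and a rank condition exclude bad stationary points appears in [14]. Theorem 3 controls the discrete iteration for the squared loss, however often it crosses kinks.

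### 2.4 Origins of the Techniques

Summing subgradient inequalities over pairs of times and checking positivity by Fourier analysis is the multiplier method of Zames and Falb [15], applied to optimization in [16]. We use a multiplier of fractional order. The link between an angle of subspaces and a power-law spectrum goes back to Helson and Szegő [17]. Lemma 2 is a discrete form of Young's estimate [18].

Maxima of affine functions fitted to a trajectory are a standard source of lower bounds [19, 20]. The surrogate in Proposition 1 is the saddle envelope of [21, 22].

## 3 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_*$ for the nuclear norm. A *projection* is a matrix with $P^2=P$, not necessarily symmetric. A function is $L$-smooth if its gradient is $L$-Lipschitz. We use Clarke's sum and chain rules [2, Section 2.3].

For $\theta\in(0,\pi/2)$, set

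$$\alpha:=2\theta/\pi,\qquad\beta:=1-\alpha .$$

The letters $c,C$ denote positive constants that depend only on $\theta$ and may change between occurrences.

**Definition 3** (Smooth Surrogate [1]). *Let $k\in[1,2]$ and $\mu,L>0$. An $L$-smooth function $\phi$ is a $(k,\mu,L)$-smooth surrogate of $f$ if $\langle g,\nabla\phi(x)\rangle\ge\mu\|\nabla\phi(x)\|^k$ for all $x$ and $g\in\partial f(x)$, and $\nabla\phi(x)=0$ implies $0\in\partial f(x)$.*

**Lemma 1.** *For a projection $P$ and $\theta\in(0,\pi/2]$, the following bounds are equivalent:*

$$\|P\|\le\frac1{\sin\theta},\qquad\|I-P\|\le\frac1{\sin\theta},\qquad\|P-P^\top\|\le\cot\theta,\qquad\|2P-I\|\le\cot\frac\theta2 .$$

*Proof* All four hold if $P\in\{0,I\}$. Otherwise $P=\begin{pmatrix}I&B\\0&0\end{pmatrix}$ in an orthonormal basis. The singular value decomposition of $B$ reduces $P$ to blocks of size at most two. With $b=\|B\|$, the four norms are $\sqrt{1+b^2}$, $\sqrt{1+b^2}$, $b$ and $b+\sqrt{1+b^2}$. Each bound is therefore equivalent to $b\le\cot\theta$. □

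For a finitely supported sequence $u=(u_t)_{t\in\mathbb Z}$ of random vectors, define

$$S_ku(t):=\sum_{i=t}^{t+k-1}u_i,\qquad\|u\|_\Sigma:=\Big(\sum_{t\in\mathbb Z}\mathbb E\|u_t\|^2\Big)^{1/2}.$$

**Lemma 2.** *Let $p,q\ge0$ with $p+q>1$. Suppose that $\|S_ju\|_\Sigma\le Aj^p$ and $\|S_jw\|_\Sigma\le Bj^q$ for $1\le j\le k$. Then*

$$\sum_{a\in\mathbb Z}\mathbb E\Big\|\sum_{a\le r<t<a+k}u_tw_r^\top\Big\|_*\le C_{p+q}\,AB\,k^{p+q},$$

*where $C_{p+q}$ depends only on $p+q$.*

*Proof* For each pair $a\le r<t$, exactly one interval $[a+i2^{j+1},a+(i+1)2^{j+1})$ contains $r$ in its left half and $t$ in its right half. Group the pairs by this interval.

For each $j$ with $2^j<k$, this gives at most $k/2^j$ rank-one terms of the form $S_lu(a+e)\,S_{2^j}w(a+e')^\top$. Here $l\le2^j$, and $l,e,e'$ do not depend on $a$. By Cauchy–Schwarz, each term contributes at most $AB2^{j(p+q)}$. Summing $ABk2^{j(p+q-1)}$ over $j$ proves the claim. □

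## 4 Relationship between Split Functions, Smooth Surrogates and Neural Networks

When the splitting is orthogonal and fixed, the framework of [1] applies.

**Proposition 1.** *Let $f$ be $(\pi/2,\rho)$-split with $\rho>0$ and $P_z=P$ for all $z$. Then $f$ has a $(2,1/2,6\rho)$-smooth surrogate $\phi$. Moreover, for every $x$, we have $\nabla\phi(x)\in\partial f(y)$ at a point $y$ with $\|x-y\|=\|\nabla\phi(x)\|/(2\rho)$.*

*Proof* By Lemma 1, $J:=2P-I$ is symmetric and orthogonal. Take $z=x$ in (2), and add the same inequality with $x$ and $y$ exchanged. This gives

$$\langle J(g_y-g_x),y-x\rangle\ge-\rho\|y-x\|^2.\tag{3}$$

Thus $J\partial f+\rho I$ is monotone. It is maximal because it is upper semicontinuous on $\mathbb R^d$ with nonempty compact convex values. By Minty's theorem [23], $y(x):=(I+J\partial f/(2\rho))^{-1}(x)$ is everywhere defined, single-valued and $2$-Lipschitz.

Set

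$$u(x):=2\rho J(x-y(x)),\qquad\phi(x):=f(y(x))+\rho\langle J(x-y(x)),x-y(x)\rangle .$$

Then $u(x)\in\partial f(y(x))$, and $u$ is $6\rho$-Lipschitz. Applying (2) in both directions yields

$$f(y(x'))-f(y(x))=\langle u(x),y(x')-y(x)\rangle+O(\|x'-x\|^2).$$

Adding the expansion of the quadratic term shows that $\nabla\phi=u$.

Since $x-y(x)=Ju(x)/(2\rho)$, inequality (3) gives $\langle g_x-u(x),u(x)\rangle\ge-\|u(x)\|^2/2$. Finally, $u(x)=0$ implies $y(x)=x$, and hence $0\in\partial f(x)$. □

We next give a way to verify Definition 2. Call $p+q$ a *$\theta$-saddle function* if $p$ is convex, $q$ is concave, and some projection $P$ with $\|P\|\le1/\sin\theta$ satisfies $\partial p(x)\subset\operatorname{ran}P$ and $\partial q(x)\subset\ker P$ for all $x$.

Such a function satisfies (2) with $P_z=P$ and $\rho=0$, by the subgradient inequality for $p$ at $y$ and the supergradient inequality for $q$ at $x$. Adding a linear function preserves the property, since $\mathbb R^d=\operatorname{ran}P\oplus\ker P$.

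**Lemma 3.** *Let $\Phi$ be a $\Lambda$-Lipschitz map and let $H$ be $L$-smooth. Suppose that $m_z:=\langle\nabla H(\Phi(z)),\Phi(\cdot)\rangle$ is a $\theta$-saddle function for every $z$. Then $f=H\circ\Phi$ is $(\theta,3L\Lambda^2/\sin\theta)$-split.*

*Proof* Put $e=f-m_z$. Integrating $\nabla H-\nabla H(\Phi(z))$ along the segment from $\Phi(x)$ to $\Phi(y)$ gives

$$|e(y)-e(x)|\le\tfrac12L\Lambda^2\|y-x\|\big(\|x-z\|+\|y-z\|\big).$$

By the sum rule, every $g_x\in\partial f(x)$ is therefore within $L\Lambda^2\|x-z\|$ of an element of $\partial m_z(x)$. Apply (2) to $m_z$ with these elements. By Lemma 1, the errors are covered by $\rho=L\Lambda^2(1+2/\sin\theta)$. □

**Proposition 2.** *Let $\sigma:\mathbb R\to\mathbb R$ be convex and $1$-Lipschitz, acting coordinatewise, and let $H$ be $L$-smooth. Let $A$ have linearly independent rows and condition number at most $\kappa$. Then $f(x)=H(x,\sigma(Ax))$ is $(\theta,\rho)$-split with*

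$$\theta=2\arctan(1/\kappa),\qquad\rho=3L(1+\|A\|^2)/\sin\theta .$$

*Proof* Take $\Phi(x)=(x,\sigma(Ax))$. Then $m_z$ is a linear function plus $\sum_i\lambda_i\sigma((Ax)_i)$ for some coefficients $\lambda_i$. Let $\Pi$ be the coordinate projection onto $\{i:\lambda_i>0\}$, and set

$$P:=A^\top\Pi(AA^\top)^{-1}A .$$

Then $P^2=P$ and $PA^\top=A^\top\Pi$. The terms with $\lambda_i>0$ are convex and have subgradients in $\operatorname{ran}P$. The other terms are concave and have subgradients in $\ker P$.

The matrix $2P-I$ equals $-I$ on $\ker A$. On the orthogonal complement, which it preserves, it equals $A^\top(2\Pi-I)(AA^\top)^{-1}A$. Hence $\|2P-I\|\le\kappa=\cot(\theta/2)$. Lemmas 1 and 3 complete the proof. □

For a two-layer network of width $m$ with input matrix $X$, we have $A=I_m\otimes X$. This matrix has the same condition number as $X$, so the angle does not depend on the width. If the output weights are fixed and the loss is smooth in the network outputs, then $H$ is smooth.

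## 5 Convergence Analysis

Throughout this section, $\theta\in(0,\pi/2)$. We prove the upper bound, then the matching lower bound, and then the application to Leaky ReLU networks.

### 5.1 General Case

We will sum (2) over pairs of iterates, with a weight that depends on their distance in time. For an integer $n\ge1$, define $h_0:=1$ and

$$h_j:=\Big(1-\frac1n\Big)^j\prod_{i=1}^j\Big(1-\frac\beta i\Big),\qquad\nu_s:=h_{s-1}-h_s\ge0\qquad(j,s\ge1).$$

The binomial series gives $\sum_jh_j\zeta^j=(1-(1-1/n)\zeta)^{-\alpha}$ for $|\zeta|\le1$. Consequently,

$$\sum_{s\ge1}\nu_s=1,\qquad\sum_{s>j}\nu_s=h_j,\qquad\sum_{s\ge1}s\nu_s=n^\alpha.\tag{4}$$

Also, $h_{s-1}\le e^{-(s-1)/n}s^{-\beta}$ and $\nu_s\le h_{s-1}(1/s+1/n)$. Hence

$$\sum_{s\ge1}\nu_ss^p\Big(1+\frac sn\Big)\le Cn^{\max\{p-\beta,\,0\}}\qquad\text{for }p\in\Big\{\frac\beta2,\;1-\frac\alpha2,\;1+\beta\Big\}.\tag{5}$$

The next lemma is where the angle determines the exponent.

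**Lemma 4.** *Let $P$ be a projection with $\|P\|\le1/\sin\theta$. Every finitely supported sequence $u$ in $\mathbb R^d$ satisfies*

$$\frac{2n^{\alpha-2}}{9\pi}\sum_t\|S_nu(t)\|^2\le\frac2{\sin\theta}\sum_t\|u_t\|^2+\sum_{s\ge1}\nu_s\sum_t\langle Pu_{t+s}+(I-P)u_t,\;S_su(t)\rangle.\tag{6}$$

*Proof* Let $K=P-P^\top$. After shifting indices, the last inner sum in (6) equals

$$\sum_{j=0}^{s-1}\sum_t\langle(I+K)u_{t+j},u_t\rangle+\sum_t\langle P(u_{t+s}-u_t),u_t\rangle .$$

The second part is at least $-2\|P\|\sum_t\|u_t\|^2$.

Put $\hat u(\omega)=\sum_tu_te^{-\mathrm i\omega t}$ and $\zeta=1-(1-1/n)e^{\mathrm i\omega}$. By (4) and Parseval's identity, the first parts have weighted sum

$$\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\big[\zeta^{-\alpha}\,\hat u^*(I+K)\hat u\big]\,d\omega .$$

By Lemma 1, $\hat u^*K\hat u$ is purely imaginary with modulus at most $\|\hat u\|^2\cot\theta$. Let $\varphi=|\arg\zeta|<\pi/2$. The integrand is at least $|\zeta|^{-\alpha}\|\hat u\|^2$ times

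$$\cos\alpha\varphi-\cot\theta\sin\alpha\varphi=\frac{\sin\big(\theta(1-2\varphi/\pi)\big)}{\sin\theta}\ge1-\frac{2\varphi}\pi\ge\frac2\pi\cos\varphi\ge\frac2{\pi n|\zeta|}.$$

Here we used $\alpha=2\theta/\pi$, the concavity of the sine, and $\operatorname{Re}\zeta\ge1/n$. Since $|\zeta|\ge1/n$, the integrand is at least $\frac2\pi n^{\alpha-2}|\zeta|^{-2}\|\hat u\|^2$.

The Fourier multiplier of $S_n$ is $D_n=\sum_{j=0}^{n-1}e^{\mathrm i\omega j}$. It satisfies $|D_n||\zeta|\le|D_n|(|1-e^{\mathrm i\omega}|+1/n)\le3$. Thus $|\zeta|^{-2}\ge|D_n|^2/9$, and (6) follows. □

Theorem 1 bounds the speed of the iterates over windows of $N$ steps by the decrease of $f$.

**Theorem 1.** *Let $f$ be $(\theta,\rho)$-split. Run (1) with a constant step size $\eta$. Suppose that $\mathbb E\|v_t\|^2\le G^2$ for $t<T$, and that $f$ is $G$-Lipschitz on a set that almost surely contains $x_0,\dots,x_T$. If $1\le N\le T$ and $\rho\eta N\le c$, then*

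$$\sum_{t=0}^{T-N}\mathbb E\max_{0\le k\le N}\frac{\|x_{t+k}-x_t\|^2}{\eta^2N^2}\le C\Big(\frac D\eta+G^2\big(TN^{-\alpha}+N\big)\Big),\tag{7}$$

*where $D:=\max\{f(x_0)-\mathbb Ef(x_T),\,0\}$.*

*Proof* Put $\xi_t=v_t-g_t$, and extend $v$ and $\xi$ by zero outside $\{0,\dots,T-1\}$. Martingale differences are orthogonal, so

$$\|S_j\xi\|_\Sigma^2\le jTG^2.\tag{8}$$

**Step 1: Choice of scale.** Let

$$Q:=\max_{1\le j\le N}j^{\alpha-2}\|S_jv\|_\Sigma^2<\infty,$$

and let $n$ attain the maximum. We use the weights $\nu_s$ for this $n$. Cutting a longer sum into pieces of length at most $n$ gives

$$\|S_jv\|_\Sigma\le2\sqrt Q\,j\min\{j,n\}^{-\alpha/2}\le2\sqrt{Q(1+s/n)}\;j^{1-\alpha/2}\qquad(1\le j\le s).\tag{9}$$

Our aim is to prove

$$Q\le C\big(TG^2+N^\alpha(D/\eta+NG^2)\big).\tag{10}$$

Set $M=\ell n$, where the integer $\ell\ge2$ will depend only on $\theta$. The constants in Steps 2 and 3 do not depend on $\ell$. If $T<M$, then $Q\le2Mn^\alpha G^2$ and (10) holds. We therefore assume $T\ge M$.

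**Step 2: Blocks.** For $a=0,\dots,T-M$, let $B_a=\{a,\dots,a+M-1\}$. Apply Lemma 4 along each sample path, with $u=v\mathbf 1_{B_a}$ and $P=P_{x_a}$. We bound the right side pathwise, sum over $a$, and take expectations. The pathwise bounds do not involve $P$, so $z\mapsto P_z$ need not be measurable.

If $M-n\le t\le T-M$, the interval $[t,t+n)$ lies in at least $M/2$ blocks. Fewer than $2M$ other indices can have $S_nv(t)\ne0$, and each satisfies $\mathbb E\|S_nv(t)\|^2\le n^2G^2$. The left sides of (6) therefore total at least

$$\frac M{9\pi}\big(Q-2Mn^\alpha G^2\big).\tag{11}$$

On the right side, the first terms total at most $CMTG^2$. A pair $(t,t+s)$ with neither index in $B_a$ contributes zero. If both indices are in $B_a$, then (2) with $z=x_a$ bounds the term of this pair by

$$\langle P\xi_{t+s}+(I-P)\xi_t,S_sv(t)\rangle+\frac{f(x_t)-f(x_{t+s})}\eta+\frac{\rho\eta}2\|S_sv(t)\|\big(\|S_{t-a}v(a)\|+\|S_{t+s-a}v(a)\|\big).\tag{12}$$

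**Step 3: The four remaining contributions.**

*Pairs with exactly one index in the block.* Fix $s$ and put $k=\min\{s,M\}$. These pairs sum to

$$\sum_{a\le r<t<a+k}\langle Pv_t,v_r\rangle+\sum_{a+M-k\le t\le r<a+M}\langle(I-P)v_t,v_r\rangle .$$

After weighting by $\nu_s$, the terms with $r=t$ total at most $CMTG^2$. For the other terms, use $|\operatorname{tr}(PZ)|\le\|P\|\|Z\|_*$, the same bound for $I-P$, and Lemma 2 with (9). By (5), they total at most

$$CQ\sum_s\nu_ss^{1+\beta}(1+s/n)\le CnQ .$$

*The noise term in (12).* Fix $s<M$. Cut the range $a\le t<a+M-s$ into at most $M/s$ intervals $[b,b+k)$ with $k\le s$, at offsets $b-a$ that do not depend on $a$. On such an interval,

$$S_sv(t)=S_sv(b)+\sum_{b\le r<t}(v_{r+s}-v_r).$$

Thus, for $e\in\{0,s\}$,

$$\sum_{t=b}^{b+k-1}\xi_{t+e}S_sv(t)^\top=S_k\xi(b+e)\,S_sv(b)^\top+\sum_{b\le r<t<b+k}\xi_{t+e}(v_{r+s}-v_r)^\top .$$

Apply Cauchy–Schwarz to the first term. Apply Lemma 2 to the second, with $p=1/2$ and $q=1-\alpha/2$. By (8) and (9), the expected nuclear norm, summed over $a$, is at most $C\sqrt{TG^2Q}\,s^{1+\beta/2}(1+s/n)$. By (5), the noise terms total at most

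$$CM\sqrt{TG^2Q}\sum_s\nu_ss^{\beta/2}(1+s/n)\le CM\sqrt{TG^2Q}.$$

*The function values in (12).* For fixed $s$ and $i=t-a$,

$$\sum_{a=0}^{T-M}\big(f(x_{a+i})-f(x_{a+i+s})\big)=\sum_{j=i}^{i+s-1}\big(f(x_j)-f(x_{j+T-M+1})\big).$$

We have $j<M$ and $\mathbb E|f(x_{t+1})-f(x_t)|\le\eta G^2$. Each summand on the right therefore has expectation at most $D+M\eta G^2$. There are at most $M$ values of $i$. By (4), these terms total at most $Mn^\alpha(D/\eta+MG^2)$.

*The last term in (12).* By Cauchy–Schwarz, (9) and (5), these terms total at most

$$\rho\eta M\Big(\sum_s\nu_s\|S_sv\|_\Sigma\Big)\max_{j\le M}\|S_jv\|_\Sigma\le C\rho\eta M\cdot\sqrt Q\,n^{\alpha/2}\cdot\sqrt Q\,Mn^{-\alpha/2}=C\rho\eta M^2Q .$$

**Step 4: Absorption.** Compare these bounds with (11), divide by $M$, and use $n\le N$. We obtain

$$Q\le C\Big(TG^2+\sqrt{TG^2Q}+\frac Q\ell+\rho\eta N\ell\,Q+N^\alpha\Big(\frac D\eta+\ell NG^2\Big)\Big).$$

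Choose $\ell$ with $C/\ell\le1/4$. Then choose the constant $c$ in the statement so that $C\rho\eta N\ell\le1/4$. Since $C\sqrt{TG^2Q}\le Q/4+C^2TG^2$, inequality (10) follows.

**Step 5: The maximum over a window.** For $k\le N$, the binary expansion of $k$ divides $[t,t+k)$ into intervals $[t+i2^j,t+(i+1)2^j)$, with at most one for each $j$. There are at most $N/2^j$ possible values of $i$. Bound the squared maximum over $i$ by the sum of squares, and apply Minkowski's inequality over $j$. This gives

$$\Big(\sum_t\mathbb E\max_{k\le N}\|S_kv(t)\|^2\Big)^{1/2}\le\sum_{2^j\le N}\sqrt{N2^{-j}\,Q\,2^{j(2-\alpha)}}\le C\sqrt Q\,N^{1-\alpha/2}.$$

The left side of (7) is thus at most $CQN^{-\alpha}$, and (10) completes the proof. □

**Corollary 1.** *Let $f$ be $G$-Lipschitz and $(\theta,\rho)$-split, with $f(x_0)-\inf f\le\Delta$. Suppose that $\mathbb E\|v_t\|^2\le G^2$. Let $0<\varepsilon\le G$ and $\delta>0$ satisfy $\rho\delta\le\varepsilon$. For suitable constants $c_1,C_1,C_2$ depending only on $\theta$, take*

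$$N=\big\lceil C_1(G/\varepsilon)^{\pi/\theta}\big\rceil,\qquad\eta=\frac{c_1\delta}{\varepsilon N},\qquad T\ge C_2\Big(\frac\Delta{\delta\varepsilon}+\frac{G^2}{\varepsilon^2}\Big)\Big(\frac G\varepsilon\Big)^{\pi/\theta}.$$

*If $\tau$ is drawn independently and uniformly from $\{0,\dots,T-N\}$, then $x_\tau$ is $(\delta,\varepsilon)$-stationary with probability at least $9/10$.*

*Proof* Choose $c_1\le1$ so that the step-size condition of Theorem 1 holds. Define

$$Y:=\max_{k\le N}\frac{\|x_{\tau+k}-x_\tau\|}{\eta N}+\frac{\|S_N\xi(\tau)\|}N .$$

The second term has second moment at most $G^2/N$. For $T\ge2N$, Theorem 1 therefore gives

$$\mathbb EY^2\le C\Big(\frac\Delta{\eta T}+G^2N^{-\alpha}+\frac{G^2N}T\Big).$$

Since $2/\alpha=\pi/\theta$, this is at most $\varepsilon^2/10$ if $C_1$, and then $C_2$, are large enough. By Markov's inequality, $Y\le\varepsilon$ with probability at least $9/10$.

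On this event, $x_\tau,\dots,x_{\tau+N}$ lie within $\eta N\varepsilon\le\delta$ of $x_\tau$. The average of $g_\tau,\dots,g_{\tau+N-1}$ has norm at most $Y\le\varepsilon$. □

For $G=\rho=\Delta=1$ and $\delta=\varepsilon$, the iteration count is $O(\varepsilon^{-2-\pi/\theta})$.

### 5.2 Worst Case

We now show that this exponent is exact. Lemma 5 constructs $N$ directions that can serve as successive subgradients of a saddle function, for any step sizes. They also push the iterate uphill against a smooth term whose slope has order $N^{-\alpha/2}$.

**Lemma 5.** *There is $c_0>0$, depending only on $\theta$, with the following property. Let $N\ge1$ and $\lambda=c_0N^{-\alpha/2}$. In $\mathbb R^{4N}$ there are a projection $P$ with $\|P\|\le1/\sin\theta$, vectors $u_0,\dots,u_{N-1}$ of norm at most $C$, and a vector $w$ with $\|w\|\le\lambda$, such that every $g=u_s-\mu w$ with $\mu\in[0,1]$ satisfies*

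$$\begin{aligned}\langle Pu_t,g\rangle&\le0\le\langle(I-P)u_t,g\rangle&&\text{if }s<t,\\ \langle(I-P)u_t,g\rangle&\le0\le\langle Pu_t,g\rangle&&\text{if }s\ge t,\end{aligned}\tag{13}$$

*and $\langle w,g\rangle\ge\lambda^2$.*

*Proof* Let $b_j=\prod_{i=1}^j(1-\alpha/i)$ be the Taylor coefficients of $(1-\zeta)^{-\beta}$. We have $1-\alpha/i\le e^{-\alpha/i}$, and $1-\alpha/i\ge(1-1/i)^\alpha$ for $i\ge2$. Hence

$$\beta N^{-\alpha}\le b_j\le(j+1)^{-\alpha}\qquad(0\le j<N).\tag{14}$$

Let $U$ be the $N\times N$ matrix with $U_{ts}=b_{s-t}$ for $s\ge t$, and $U_{ts}=0$ otherwise. For $y\in\mathbb C^N$,

$$y^*Uy=\lim_{r\uparrow1}\frac1{2\pi}\int_{-\pi}^\pi(1-re^{\mathrm i\omega})^{-\beta}|\hat y(\omega)|^2\,d\omega .$$

The factor $(1-re^{\mathrm i\omega})^{-\beta}$ has modulus at least $1/2$. Its argument has absolute value at most $\beta\pi/2=\pi/2-\theta$. It follows that $\Gamma:=U+U^\top$ is positive definite and that $|\operatorname{Im}y^*Uy|\le\cot\theta\,\operatorname{Re}y^*Uy$. The skew-symmetric matrix

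$$K:=\Gamma^{-1/2}(U^\top-U)\Gamma^{-1/2}$$

therefore has norm at most $\cot\theta$.

The symmetric matrix $Z=(I-K^2)^{1/2}$ commutes with $K$. Thus $J=\begin{pmatrix}K&Z\\Z&-K\end{pmatrix}$ satisfies $J^2=I$, and $P_1=(I+J)/2$ is a projection on $\mathbb R^{2N}$. Since $P_1-P_1^\top=\operatorname{diag}(K,-K)$, Lemma 1 gives $\|P_1\|\le1/\sin\theta$.

Let $e_t$ be the standard basis vectors and put $y_t=(\Gamma^{1/2}e_t,0)$. Then

$$\langle P_1y_t,y_s\rangle=U_{ts},\qquad\langle(I-P_1)y_t,y_s\rangle=U_{st}.$$

We next remove the diagonal of the second array. Set

$$P_2=\begin{pmatrix}0&-\cot\theta\\0&1\end{pmatrix},\qquad e=(1,-2\tan\theta).$$

Then $P_2$ is a projection of norm $1/\sin\theta$, with $\langle(I-P_2)e,e\rangle=-1$ and $\langle P_2e,e\rangle>0$. Let $P$ be the direct sum of $P_1$ and $N$ copies of $P_2$. Let $u_t$ consist of $y_t$, the vector $e$ in copy $t$, and zeros in the other copies. Then $\|u_t\|^2=3+4\tan^2\theta$, and by (14),

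$$\begin{aligned}\langle Pu_t,u_s\rangle&=0,&\langle(I-P)u_t,u_s\rangle&\ge\beta N^{-\alpha}&&(s<t),\\ \langle Pu_t,u_s\rangle&\ge\beta N^{-\alpha},&\langle(I-P)u_t,u_s\rangle&=0&&(s\ge t).\end{aligned}\tag{15}$$

Put $\bar u=N^{-1}\sum_su_s$. The numbers $\langle Pu_t,\bar u\rangle$ and $\langle(I-P)u_t,\bar u\rangle$ are nonnegative. By (14), their sum lies between $\beta N^{-\alpha}$ and $AN^{-\alpha}$, where $A=3+4\tan^2\theta+2/\beta$. Averaging over $t$ gives $\|\bar u\|^2\le AN^{-\alpha}$.

Take $w=\beta\bar u/(2A)$ and $c_0=\beta/(2\sqrt A)$. Both $\langle Pu_t,w\rangle$ and $\langle(I-P)u_t,w\rangle$ lie in $[0,\beta N^{-\alpha}/2]$, so (15) implies (13). Finally, $\|w\|^2\le\lambda^2$ and $\langle w,u_s\rangle\ge2\lambda^2$, which gives the last claim. □

**Theorem 2.** *There is $c>0$, depending only on $\theta$, such that the following holds for every $\varepsilon\in(0,c]$ and every sequence of positive step sizes $(\eta_t)$. There are a dimension $d$, a $1$-Lipschitz $(\theta,1)$-split function $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le1$, and a run*

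$$x_0=0,\qquad x_{t+1}=x_t-\eta_tg_t,\qquad g_t\in\partial f(x_t),$$

*in which no $x_t$ with $t\le c\,\varepsilon^{-2-\pi/\theta}$ is $(c,\varepsilon)$-stationary.*

*Proof* We first allow the Lipschitz and split constants to depend on $\theta$, and rescale at the end.

Take $N$ large enough that $m:=\lfloor1/(8\lambda^2)\rfloor\ge1$, and put $T=mN$. Divide $\{0,\dots,T-1\}$ into $m$ consecutive windows of length $N$. Let $\tau_k$ be the sum of the step sizes in window $k$.

We work in $\mathbb R\times(\mathbb R^{4N})^m$ and write $x=(x^0,x^1,\dots,x^m)$. For $t$ in window $k$, let $u_t$ denote the vector $u_{t\bmod N}$ of Lemma 5, placed in component $k$. Let $P$ act as in Lemma 5 on each of $x^1,\dots,x^m$, and as zero on $x^0$.

**Step 1: The smooth part and the trajectory.** Define $r_k:\mathbb R\to\mathbb R$ by

$$r_k(0)=0,\qquad r_k'(s)=\min\big\{1,\;\lambda^{-2}\operatorname{dist}\big(s,\mathbb R\setminus[0,\lambda^2\tau_k]\big)\big\},$$

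and set

$$R(x):=\lambda x^0+\sum_{k=1}^mr_k\big(-\langle w,x^k\rangle\big).$$

The function $R$ is $1$-smooth, and $\|\nabla R\|^2\le(m+1)\lambda^2\le1/4$. For $t<T$, define

$$x_0=0,\qquad g_t=u_t+\nabla R(x_t),\qquad x_{t+1}=x_t-\eta_tg_t .$$

Component $k$ stays at zero before window $k$, because $r_k'(0)=0$. During that window, component $k$ of $g_t$ has the form $u_t-\mu w$ with $\mu\in[0,1]$. By Lemma 5, $-\langle w,x_t^k\rangle$ grows by at least $\eta_t\lambda^2$ in each step. It ends the window at a value of at least $\lambda^2\tau_k$, where $r_k'=0$. Component $k$ then stays fixed.

For $s\ge0$, we have $r_k(s)\ge\min\{s,\lambda^2\tau_k\}-2\lambda^2$. Also, $\lambda x_t^0=-\lambda^2\sum_{s<t}\eta_s$. Adding these contributions gives

$$R(x_t)\ge-2m\lambda^2\ge-\tfrac14\qquad(t\le T).\tag{16}$$

**Step 2: The non-smooth part.** Set

$$p(x):=\max_{t<T}\langle Pu_t,x-x_t\rangle,\qquad q(x):=\min_{t<T}\langle(I-P)u_t,x-x_t\rangle .$$

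Then $p+q$ is a $C$-Lipschitz $\theta$-saddle function.

By (13) and Step 1, the sequence $s\mapsto\langle Pu_t,x_s\rangle$ is nondecreasing up to $s=t$ and nonincreasing afterwards. The sequence $s\mapsto\langle(I-P)u_t,x_s\rangle$ has the opposite monotonicity. For every $t<T$, it follows that

$$p(x_t)=q(x_t)=0,\qquad Pu_t\in\partial p(x_t),\qquad(I-P)u_t\in\partial q(x_t).$$

The functions $p$ and $q$ depend on the independent linear coordinates $P^\top x$ and $(I-P^\top)x$, respectively. Their limiting gradients can therefore be chosen independently, and $\partial(p+q)=\partial p+\partial q$. In particular, $u_t\in\partial(p+q)(x_t)$.

**Step 3: Truncation.** Define $\chi$ by $\chi(0)=0$ and $\chi'(s)=\min\{1,\max\{0,2s+2\}\}$. Then $\chi(s)=s$ for $s\ge-1/2$, and $\chi\ge-3/4$. Let

$$f:=\chi\circ(p+q+R).$$

This function is $C$-Lipschitz and satisfies $f(0)-\inf f\le1$.

Apply Lemma 3 with $\Phi(x)=(x,p(x)+q(x))$ and the $4$-smooth function $H(x,s)=\chi(s+R(x))$. Each $m_z$ is a linear function plus a nonnegative multiple of $p+q$. Hence $f$ is $(\theta,C)$-split.

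By (16), $f=p+q+R$ on a ball around each $x_t$ with $t<T$, and the radius depends only on $\theta$. Thus $g_t\in\partial f(x_t)$, so Step 1 defines a run of the subgradient method. We continue it arbitrarily after time $T$.

Every subgradient in the interior of these balls has $x^0$-coordinate equal to $\lambda$. Every convex combination of such subgradients therefore has norm at least $\lambda$.

**Step 4: Rescaling.** Let $C_0\ge1$ bound the Lipschitz and split constants above. It does not depend on $N$ or on the schedule. Apply the construction to the schedule $(\eta_t/C_0)$. The resulting trajectory is a run for $f/C_0$ with step sizes $\eta_t$.

For small $\varepsilon$, take the largest $N$ with $\lambda>C_0\varepsilon$. Then $\lambda\le2C_0\varepsilon$, so $N\ge c\,\varepsilon^{-\pi/\theta}$ and $m\ge c\,\varepsilon^{-2}$. None of the first $mN$ iterates is $(c,\varepsilon)$-stationary for $f/C_0$. □

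Since $\varepsilon\le c$, these iterates also fail to be $(\varepsilon,\varepsilon)$-stationary. Theorem 2 therefore matches Corollary 1 up to a constant factor.

**Remark 1.** Give each $u_t$, $t<T$, one more private coordinate, on which $P$ is the identity and on which $R$ does not depend. Choose its entry so that $\|g_t\|$ equals a constant depending only on $\theta$. Among the inner products in (13), this changes only $\langle Pu_t,g_t\rangle$, and it increases that one. Theorem 2 thus extends to rules that compute $\eta_t$ deterministically from $t$ and $\|g_0\|,\dots,\|g_t\|$. Normalized steps and AdaGrad-Norm are examples.

The lower bound also shows that Proposition 1 fails at every smaller angle.

**Corollary 2.** *Let $k\in[1,2]$ and $B\ge1$. In some dimension, there is a $1$-Lipschitz $(\theta,1)$-split function with $f(0)-\inf f\le1$ that has no $(k,1/B,B)$-smooth surrogate $\phi$ with both of the following properties:*

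1. *$\phi(0)-\inf\phi\le B$.*
2. *Every $x$ is $(B\|\nabla\phi(x)\|,B\|\nabla\phi(x)\|)$-stationary.*

*Proof* Apply Theorem 2 with $\eta_t=T^{-1/2}$, where $T=\lfloor c\,\varepsilon^{-2-\pi/\theta}\rfloor$. Suppose that such a surrogate exists. As in [1, Theorem 1],

$$\phi(x_{t+1})\le\phi(x_t)-\frac{\|\nabla\phi(x_t)\|^k}{B\sqrt T}+\frac B{2T}.$$

Summing gives $\min_{t<T}\|\nabla\phi(x_t)\|^k\le3B^2/(2\sqrt T)$. This is $o(\varepsilon^2)$ because $\pi/\theta>2$. For small $\varepsilon$, some $x_t$ with $t<T$ is then $(\varepsilon,\varepsilon)$-stationary, a contradiction. □

### 5.3 Leaky ReLU Case

Let $X\in\mathbb R^{n\times d}$ have independent rows, with $\|X\|=1$ and condition number at most $\kappa$, where $\kappa>1$. Let $y\in\mathbb R^n$ be arbitrary. Fix output weights $a\in\mathbb R^m$ of arbitrary signs, with $\|a\|=1$. For $\sigma(s)=\max\{\gamma s,s\}$ with $\gamma\in(0,1)$, and $W=(w_1,\dots,w_m)$, define

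$$r(W):=\sum_{j=1}^ma_j\sigma(Xw_j)-y,\qquad f(W):=\tfrac12\|r(W)\|^2.\tag{17}$$

Up to the factor $1/2$, the example in [1, Proposition 2] is the scalar instance $X=a=y=1$.

The map $r$ is $1$-Lipschitz. By the chain rule, every $g\in\partial f(W)$ has the form

$$g=\big(a_jX^\top D_j\,r(W)\big)_{j=1}^m,\tag{18}$$

where each $D_j$ is diagonal with entries in $[\gamma,1]$. In particular, $\|g\|\le\|r(W)\|$.

**Theorem 3.** *Let $\theta=2\arctan(1/\kappa)$. Run (1) on (17) from any $W_0$. Suppose that $\|v_t\|\le B\|r(W_t)\|$ almost surely for some $B\ge1$; exact subgradients satisfy this with $B=1$. There is $c>0$, depending only on $\kappa$, such that every constant step size $\eta\le c(\gamma/B)^{3+\pi/\theta}$ gives*

$$\mathbb Ef(W_t)\le3\exp(-c\gamma^2\eta t)\,f(W_0)\qquad\text{for all }t\ge0 .$$

*Proof* By Proposition 2, $f$ is $(\theta,6/\sin\theta)$-split. For a large constant $C_1\ge2$, put

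$$\Lambda=\lceil C_1B^2/\gamma^2\rceil,\qquad N=\lceil\Lambda^{1/\alpha}\rceil,\qquad T=\Lambda N .$$

We will fix $C_1$ in terms of $\kappa$, so that $T\le C(B/\gamma)^{2+\pi/\theta}$. For small $c$, the step size then satisfies $\eta TB\le\gamma/4$ and the condition of Theorem 1.

Let $\varrho=\|r(W_0)\|$. If $\varrho=0$, the iterates do not move, so assume $\varrho>0$. By induction, for $t\le T$,

$$\|W_t-W_0\|\le2\eta tB\varrho\le\gamma\varrho/2,\qquad\|r(W_t)\|\le3\varrho/2.\tag{19}$$

Theorem 1 therefore applies with $G=2B\varrho$.

Define $V=\big(a_jX^\top(XX^\top)^{-1}r(W_0)\big)_{j=1}^m$, so that $\|V\|\le\kappa\varrho$. By (18) and (19),

$$\langle g_t,V\rangle=\sum_ja_j^2\langle D_jr(W_t),r(W_0)\rangle\ge\gamma\varrho^2/2\qquad(t<T).$$

Hence $\mathbb E\langle W_t-W_{t+N},V\rangle\ge\eta N\gamma\varrho^2/2$. Each summand on the left of (7) is thus at least $\gamma^2\varrho^2/(4\kappa^2)$, and there are at least $T/2$ summands. We obtain

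$$\frac{T\gamma^2\varrho^2}{8\kappa^2}\le C\Big(\frac D\eta+\frac{8B^2\varrho^2T}\Lambda\Big).$$

Choose $C_1$ so that the last term is at most half of the left side. Then $D\ge c\gamma^2\eta Tf(W_0)>0$, and consequently

$$\mathbb Ef(W_T)\le\exp(-c\gamma^2\eta T)\,f(W_0).$$

Apply this bound conditionally at times $T,2T,\dots$. Within each such period, (19) shows that $f$ grows by a factor of at most $9/4$. We may take $c\le1$, so that $c\gamma^2\eta T\le1/4$. Since $\frac94e^{1/4}<3$, the claim follows. □

With exact subgradients and the normalization above, the admissible step size and the rate depend only on $\kappa$ and $\gamma$. They do not otherwise depend on the sample size or the input dimension, nor on the width, the labels or the initialization.

## 6 Conclusion

For normalized Lipschitz split functions with angle $\theta<\pi/2$, the subgradient method with the best prescribed schedule has dimension-free complexity $\Theta(\varepsilon^{-2-\pi/\theta})$ for $(\varepsilon,\varepsilon)$-stationarity. A constant step size attains this bound. The same analysis gives global linear convergence for two-layer Leaky ReLU regression with independent inputs and fixed output weights.

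The lower bound uses a dimension that grows with $1/\varepsilon$ and a worst-case choice of Clarke subgradients. We do not show that network losses attain it. Our network results cover one non-smooth layer with independent inputs, and the exponent for deeper networks or dependent inputs is not determined here.

## References

[1] Arata, S.: Convergence analysis of the subgradient method beyond weak convexity. Research Square preprint (2026). doi:10.21203/rs.3.rs-11478381/v1

[2] Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM (1990)

[3] Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29**, 207–239 (2019)

[4] Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)

[5] Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. In: ICML (2020)

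[6] Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Found. Comput. Math. **20**, 119–154 (2020)

[7] Lai, L., Song, M.: On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868 (2025)

[8] Chzhen, E., Schechtman, S.: On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060 (2026)

[9] Cutkosky, A., Mehta, H., Orabona, F.: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In: ICML (2023)

[10] Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)

[11] Du, S.S., Zhai, X., Póczos, B., Singh, A.: Gradient descent provably optimizes over-parameterized neural networks. arXiv:1810.02054 (2018)

[12] Chatterjee, S.: Convergence of gradient descent for deep neural networks. arXiv:2203.16462 (2022)

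[13] Brutzkus, A., Globerson, A., Malach, E., Shalev-Shwartz, S.: SGD learns over-parameterized networks that provably generalize on linearly separable data. In: ICLR (2018)

[14] Soudry, D., Carmon, Y.: No bad local minima: Data independent training error guarantees for multilayer neural networks. arXiv:1605.08361 (2016)

[15] Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)

[16] Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)

[17] Helson, H., Szegő, G.: A problem in prediction theory. Ann. Mat. Pura Appl. **51**, 107–138 (1960)

[18] Young, L.C.: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. **67**, 251–282 (1936)

[19] Harvey, N.J.A., Liaw, C., Plan, Y., Randhawa, S.: Tight analyses for non-smooth stochastic gradient descent. In: COLT (2019)

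[20] Zamani, M., Glineur, F.: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023)

[21] Attouch, H., Wets, R.J.-B.: A convergence theory for saddle functions. Trans. Amer. Math. Soc. **280**, 1–41 (1983)

[22] Grimmer, B., Lu, H., Worah, P., Mirrokni, V.: The landscape of the proximal point method for nonconvex–nonconcave minimax optimization. Math. Program. **201**, 373–407 (2023)

[23] Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
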